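# Boundary-specified matrices and the limits of the prefix-bounded framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borsik, Frank, Madarasi, and Takács showed that many extensions of alternating sign matrices can be handled by network flows, even under entry bounds and costs. They left open the boundary-specified problem of Brualdi and Kim, in which the non-zero entries alternate in sign and the first and last non-zero entries of every row and column are prescribed. We prove that the general flow theory does not extend to these matrices. Feasibility with prescribed zeros is NP-complete, linear optimization is NP-hard, and for the checkerboard prescription of even order $n$ the convex hull has extension complexity $2^{\Theta(n)}$. If zero rows and columns are permitted, then entry-bounded feasibility is NP-complete and the extension complexity is $2^{\Theta(n)}$ even when all prescribed signs are positive.

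The existence problem without entry bounds, which is trivial if zero rows and columns are permitted, can nevertheless be solved when they are forbidden. We give a Hall-type characterization and a polynomial-time construction, and we show that the matrix exists exactly when a natural linear relaxation is feasible. The main tool is a linking theorem for height functions of the six-vertex model.

## 1 Introduction

A $(0,\pm1)$-valued vector has **type** $(s,t)$, where $s,t\in\{-1,+1\}$, if it is non-zero and its non-zero entries alternate in sign, starting with $s$ and ending with $t$. Rows and columns are both called **lines**. In these terms, an **alternating sign matrix** (ASM) is a matrix all of whose lines have type $(+,+)$. More generally, a **prescription** assigns a type $(s_\ell,t_\ell)$ to each line $\ell$ of an $m\times n$ array. We call a matrix a **boundary-specified matrix** (BSM) if each of its lines has the prescribed type.

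Brualdi and Kim [5] asked which prescriptions can be met. They formalized the question by surrounding the matrix with a border of signs and requiring the extended lines to alternate. Call a line **balanced** if $t_\ell=-s_\ell$. In their matrices every line has its prescribed type, except that balanced lines may also be zero. They call these $(u,u'|v,v')$-ASMs, and we call them **bordered matrices**. Theorem 2.1 of [5] characterizes the existence of a bordered matrix.

Bordered matrices belong to the prefix-bounded matrices of Borsik, Frank, Madarasi, and Takács [3]. Extending the description of the ASM polytope by Behrend and Knight [1] and Striker [14], these authors obtained three results for the whole class: a linear description of size $O(mn)$, a polynomial algorithm for linear optimization, and a good characterization of feasibility under entry bounds. The last one answers the question of Brualdi and Dahl [4] of when a matrix $X$ has an ASM as a **subordinate**, that is, as a matrix obtained from $X$ by changing some entries to zero. Related completion problems, with given line sums, are solved by matching theory in [7].

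In Section 6.3 of [3], it is observed that the border does not faithfully encode the prescription, and the original boundary-specified problem is listed as open. There are two ways to read that problem. If the prescribed first and last non-zero entries must be present, then it asks for a BSM. If a zero line meets every prescription vacuously, as in the example given in [3], then it asks for a **weak BSM**, in which every line either has its prescribed type or is zero. Thus
$$\{\text{BSMs}\}\subseteq\{\text{bordered matrices}\}\subseteq\{\text{weak BSMs}\}.$$
The zero matrix is always a weak BSM, so the second reading becomes interesting only with costs or further constraints.

Our first theorem shows that the theory of [3] breaks down on both sides of the middle class.

**Theorem 1.1.**

**(A)** *Given a prescription, it is NP-complete to decide each of the following: whether a given $(0,\pm1)$-valued matrix has a BSM as a subordinate; whether there is a BSM with zeros in given positions; whether there is a BSM whose linear cost is at most a given number. This holds even if every column has type $(+,+)$ and every row has type $(+,+)$ or $(-,+)$. Under the Exponential Time Hypothesis, none of these problems can be solved in time $2^{o(m+n)}$.*

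**(B)** *Let $n$ be even, and prescribe the types of the lines of the $n\times n$ checkerboard matrix $((-1)^{i+j})$. The convex hull of the BSMs has extension complexity $2^{\Theta(n)}$.*

**(C)** *Prescribe the type $(+,+)$ for all lines of an $n\times n$ array. It is NP-complete to decide whether there is a weak BSM within given entry bounds, and the convex hull of the weak BSMs has extension complexity $2^{\Theta(n)}$.*

The bounds on extension complexity are unconditional. The exponent in (A) has the right order, since these problems can be solved in time $3^n$ times a polynomial. Earlier hardness results in Section 5 of [3] concern additional numerical bounds on suffixes or on segments of a given length. Here, only the rule about zero lines is changed.

Our second theorem shows that plain existence remains tractable. It settles the boundary-specified problem in its first reading.

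**Theorem 1.2.** *For any prescription, without entry bounds, one can construct a BSM or certify that there is none in polynomial time. A BSM exists if and only if a bordered matrix exists and Hall's condition holds for four explicit families of intervals. Equivalently, a BSM exists if and only if the linear system (1.1)–(1.2) below has a real solution.*

So a system of size $O(mn)$ decides existence, although the convex hull of its integer solutions may need exponentially many inequalities even with auxiliary variables.

The difficulty in Theorem 1.2 is that rows and columns must be made non-zero simultaneously. We divide the balanced lines into four classes and prove that the classes can be treated independently (Theorem 2.4). This resembles the theorem of Mendelsohn and Dulmage [11] on bipartite matchings, but our proof cuts and glues height functions along diagonals. Within one class, we use the description of lattice paths by transversals due to Bonin, de Mier, and Noy [2], together with an extension to arbitrary boundaries of a rearrangement lemma of O'Brien [12].

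Section 2 introduces height functions and proves the linking theorem. Section 3 derives Theorem 1.2 from it. Section 4 contains the constructions proving Theorem 1.1 and can be read independently of Sections 2 and 3.

### 1.1 Preliminaries

We write $[i,j]:=\{i,\dots,j\}$ and $[n]:=[1,n]$. Fix a prescription. For a real matrix $x$ and a line $\ell$, the **signed prefix sum** $\sigma_{\ell,k}(x)$ is $s_\ell$ times the sum of the first $k$ entries of $x$ in $\ell$. The bordered matrices are the integer solutions of
$$\begin{cases}0\le\sigma_{\ell,k}(x)\le1&\text{for all }\ell\text{ and }k,\\ \text{the entries of $x$ in $\ell$ sum to }(s_\ell+t_\ell)/2&\text{for all }\ell.\end{cases}\tag{1.1}$$
By Corollary 5.2 of [3], the set of real solutions of (1.1) is the convex hull of the bordered matrices.

The **load** of $\ell$ is $\lambda_\ell(x):=\sum_k\sigma_{\ell,k}(x)$. A line of a bordered matrix is non-zero exactly when its load is positive, and an unbalanced line is never zero. Hence the BSMs are the integer solutions of (1.1) and
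$$\lambda_\ell(x)\ge1\quad\text{for every balanced line }\ell.\tag{1.2}$$

The four **classes** $R^+,R^-,C^+,C^-$ consist of the balanced rows and balanced columns, with the superscript giving the sign $s_\ell$. A set of lines is **realizable** if some bordered matrix is non-zero in each of its members.

A set is a **partial transversal** of a family of sets if its elements can be assigned to distinct members containing them. It is a **transversal** if all members are used. By Hall's theorem, $S$ is a partial transversal if and only if every $Y\subseteq S$ meets at least $|Y|$ members.

The **extension complexity** of a polytope $P$ is the least number of facets of a polytope that can be mapped affinely onto $P$. It does not increase when we pass to a face or an affine image. We use the following two bounds.

**Proposition 1.3.** **(A)** (Rothvoss [13]) *For even $q$, the perfect matching polytope of the complete graph $K_q$ has extension complexity $2^{\Omega(q)}$.*

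**(B)** (Kaibel and Weltge [10], sharpening [8]) *The correlation polytope $\operatorname{conv}\{\xi\xi^{\mathsf T}:\xi\in\{0,1\}^q\}$ has extension complexity at least $1.5^q$.* ∎

We also use the fact that, under the Exponential Time Hypothesis, 3-SAT cannot be solved in time $2^{o(N)}$, where $N$ is the total number of variables and clauses [9].

## 2 Height functions

### 2.1 Bordered matrices as height functions

The correspondence in this subsection is standard; see [6] for ASMs and [15] for extremal height functions.

Let $V:=[0,m]\times[0,n]$, and let $\partial V$ be the boundary of this grid. A **height function** is a function $h:V\to\mathbb Z$ with $h(0,0)=0$ whose values at adjacent points differ by exactly $1$. In particular, $h(i,j)\equiv i+j\pmod 2$.

For $j\in[0,n]$, **step** $j$ of row $i$ is $h(i,j)-h(i-1,j)$. For $i\in[0,m]$, step $i$ of column $j$ is $h(i,j)-h(i,j-1)$. A line is **rising** if all its steps are $+1$, and **falling** if all are $-1$. We say that $h$ **fits** the prescription if every line $\ell$ has initial step $s_\ell$ and final step $-t_\ell$. These conditions determine $h$ on $\partial V$.

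For a matrix $A$, let $c_A(i,j)$ be the sum of its upper-left $i\times j$ submatrix, and put
$$h_A(i,j):=\sum_{i'\le i}s_{\text{row }i'}+\sum_{j'\le j}s_{\text{column }j'}-2c_A(i,j).$$

**Proposition 2.1.** *The map $A\mapsto h_A$ is a bijection from the bordered matrices to the fitting height functions. The load $\lambda_\ell(A)$ is the number of steps of $\ell$ equal to $-s_\ell$. In particular, a line with $s_\ell=+1$ is zero exactly when it is rising, and a line with $s_\ell=-1$ is zero exactly when it is falling.*

*Proof.* Step $k$ of $\ell$ in $h_A$ equals $s_\ell(1-2\sigma_{\ell,k}(A))$. This shows that $h_A$ is a fitting height function, that it determines $A$, and that the statement on loads holds. Conversely, for a fitting $h$, put
$$A(i,j):=\tfrac12\bigl(h(i-1,j)+h(i,j-1)-h(i-1,j-1)-h(i,j)\bigr).$$
Telescoping gives the same formula for the steps of $h$. Thus all signed prefix sums of $A$ are $0$ or $1$, the system (1.1) holds, and $h=h_A$. ∎

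Suppose that a fitting height function $h$ exists, and define
$$L(p):=\max_{z\in\partial V}\bigl(h(z)-\|p-z\|_1\bigr),\qquad U(p):=\min_{z\in\partial V}\bigl(h(z)+\|p-z\|_1\bigr).\tag{2.1}$$
Every fitting height function lies between $L$ and $U$. Both functions agree with $h$ on $\partial V$, have the parity of $h$, and change by at most $1$ between adjacent points. Therefore they are the smallest and the largest fitting height functions.

### 2.2 The linking theorem

A **diagonal** consists of the points of $V$ with a given value of $j-i$, ordered by increasing $i$. A height function is **monotone** if on each diagonal it is either non-decreasing or non-increasing. The direction may depend on the diagonal.

**Lemma 2.2.** *For every height function $h$, there is a monotone height function $h'$ that agrees with $h$ on $\partial V$ and such that every rising (falling) line of $h'$ is rising (falling) in $h$.*

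*Proof.* Consecutive values on a diagonal differ by $0$ or $\pm2$. A *ridge of level $c$* is a sequence $p_0,\dots,p_{k+1}$ of consecutive points of a diagonal, with $k\ge1$, such that
$$h(p_1)=\dots=h(p_k)=c,\qquad h(p_0)=h(p_{k+1})=c-2.$$
If $h$ is not monotone, then $h$ or $-h$ has a ridge. By symmetry, assume that $h$ has one, and choose a ridge of maximum level.

The points $p_1,\dots,p_k$ are not in $\partial V$. Their neighbours are the points $p_0+e,\dots,p_k+e$ for $e\in\{(1,0),(0,1)\}$. For fixed $e$, these are consecutive points of a diagonal, with values in $\{c-1,c+1\}$. The first and the last have value $c-1$, since they are adjacent to $p_0$ and $p_{k+1}$, respectively. A value $c+1$ between them would give a ridge of level $c+1$. Hence all neighbours have value $c-1$, and lowering $p_1,\dots,p_k$ to $c-2$ yields a height function.

We claim that this creates no rising or falling line. Let $p_0=(i,j)$. Whether a line is rising or falling is determined by the sum of its steps. This sum changes only for rows $i+1$ and $i+k+1$ and columns $j+1$ and $j+k+1$. After the change, each of the unit squares with diagonals $p_0p_1$ and $p_kp_{k+1}$ has value $c-2$ at the ends of that diagonal and value $c-1$ at its other two corners. So each of these four lines has steps of both signs, which proves the claim.

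The operation decreases
$$\sum_{i\in[m],\,j\in[n]}|h(i,j)-h(i-1,j-1)|$$
by $4$. After at most $mn/2$ repetitions, the function is monotone. ∎

**Lemma 2.3.** *Let $h_+$ and $h_-$ be height functions that agree on $\partial V$. There is a height function $h$ with the same boundary values such that every rising line of $h$ is rising in $h_+$, and every falling line of $h$ is falling in $h_-$.*

*Proof.* By Lemma 2.2, we may assume that $h_+$ and $h_-$ are monotone. The *gain* of a diagonal is the value at its last point minus the value at its first point. Both points lie in $\partial V$, so the gain is the same for $h_+$ and $h_-$. On a diagonal of gain zero, the two functions are constant and equal. We may therefore define
$$h:=\begin{cases}h_+&\text{on the diagonals of non-negative gain,}\\h_-&\text{on the diagonals of non-positive gain.}\end{cases}$$

Gains are even. Neighbouring diagonals have adjacent first points and adjacent last points, so their gains differ by at most $2$. Thus a diagonal of positive gain is never next to one of negative gain, and $h$ is a height function.

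Let $D:=h_+-h$. If $D(p)\ne0$, then $p\notin\partial V$ and $h$ is non-increasing on the diagonal through $p$. Suppose that column $j$ is rising in $h$, that is, $h(i,j)=h(i,j-1)+1$ for all $i$. We show that
$$D(i,j-1)\le0\le D(i,j)\qquad\text{for all }i\in[0,m].\tag{2.2}$$

Assume that the first inequality fails, and take the largest $i$ for which it does. Then $i<m$ and $D(i+1,j-1)<D(i,j-1)$. So the step of $h_+$ from $(i,j-1)$ to $(i+1,j-1)$ is smaller than that of $h$, and the latter is $+1$. It follows that $h(i+1,j)=h(i,j-1)+2$. This is impossible, as $h$ is non-increasing on the diagonal through $(i,j-1)$.

Assume that the second inequality fails, and take the smallest $i$ for which it does. Then $i>0$ and $D(i,j)<D(i-1,j)$. As before, this gives
$$h(i,j)=h(i-1,j)+1=h(i-1,j-1)+2,$$
although $h$ is non-increasing on the diagonal through $(i,j)$. This proves (2.2).

By (2.2), every step of column $j$ is at least as large in $h_+$ as in $h$. Hence the column is rising in $h_+$. Rising rows are handled by transposition. Falling lines are handled by applying the same argument to the pair $(-h_-,-h_+)$, for which the construction gives $-h$. ∎

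**Theorem 2.4.** *A set $S$ of balanced lines is realizable if and only if each of $S\cap R^+$, $S\cap R^-$, $S\cap C^+$, and $S\cap C^-$ is realizable.*

*Proof.* Necessity is clear. For sufficiency, Proposition 2.1 and Lemma 2.3 give the following.

(a) If $S_1\subseteq R^+\cup C^+$ and $S_2\subseteq R^-\cup C^-$ are realizable, then so is $S_1\cup S_2$.

Now reverse the order of the columns. Each column keeps its type, while a row of type $(s,t)$ gets type $(t,s)$. Bordered matrices correspond to bordered matrices for the reflected prescription, and $R^+$ and $R^-$ are interchanged. Applying (a) to the reflected prescription, we obtain:

(b) If $S_1\subseteq R^-\cup C^+$ and $S_2\subseteq R^+\cup C^-$ are realizable, then so is $S_1\cup S_2$.

By (b), both $(S\cap C^+)\cup(S\cap R^+)$ and $(S\cap R^-)\cup(S\cap C^-)$ are realizable. By (a), so is their union $S$. ∎

## 3 The existence of boundary-specified matrices

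Until Corollary 3.4, we assume that a bordered matrix exists, so that $L$ and $U$ are defined. By Theorem 2.4, it remains to understand a single class.

### 3.1 One class of lines

Fix a sign $\varepsilon$, and regard $C^\varepsilon$ as a subset of $[n]$. For $i\in[0,m]$, an **$i$-walk** is a function $w:[0,n]\to\mathbb Z$ with increments $\pm1$ such that $L(i,j)\le w(j)\le U(i,j)$ for all $j$. A **reversal** of $w$ is an index $j\in[n]$ with $w(j)-w(j-1)=-\varepsilon$.

All $i$-walks have the same end values, and hence the same number $k_i$ of reversals. For $r\in[k_i]$, let $I_{i,r}$ be the integer interval whose ends are the $r$-th reversal of $L(i,\cdot)$ and the $r$-th reversal of $U(i,\cdot)$. Define
$$\mathcal I(C^\varepsilon):=\bigl(I_{i,r}:i\in[0,m],\ r\in[k_i]\bigr),$$
where equal intervals are counted with multiplicity. The families $\mathcal I(R^+)$ and $\mathcal I(R^-)$ are defined in the same way after transposition.

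The next claim is the basic fact on lattice path matroids from [2]. We include its short proof.

**Claim 3.1.** *The $r$-th reversal of every $i$-walk lies in $I_{i,r}$. Every partial transversal of $(I_{i,r}:r\in[k_i])$ is contained in the set of reversals of some $i$-walk.*

*Proof.* If a walk has $\nu(j)$ reversals in $[j]$, then $w(j)=w(0)+\varepsilon(j-2\nu(j))$. Consequently, a walk with the correct end values is an $i$-walk if and only if its $r$-th reversal lies in $I_{i,r}$ for every $r$. The same formula shows that one of $L(i,\cdot)$ and $U(i,\cdot)$ supplies all left ends of the intervals, and the other all right ends. So both ends increase with $r$.

The left ends form a transversal. By augmenting paths, any partial transversal can therefore be extended to a transversal. If $r<r'$ and the representative of $I_{i,r}$ exceeds that of $I_{i,r'}$, then the two representatives can be exchanged. We may thus assume that the representatives increase with $r$, in which case they are the reversals of an $i$-walk. ∎

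Walks chosen independently for different $i$ need not form a height function. The next lemma repairs this. For ordinary ASMs, it is equivalent to Lemma 2.6 of O'Brien [12], which is stated for monotone triangles.

**Lemma 3.2.** *Let $w_i$ be an $i$-walk for each $i\in[0,m]$. There is a fitting height function $h$ such that, for every $j\in[n]$, the index $j$ is a reversal of exactly as many of the walks $h(i,\cdot)$ as of the walks $w_i$.*

*Proof.* Suppose that $|i-i'|=1$ and $w_i(j)>w_{i'}(j)+1$ for some $j$. Replace the pair $(w_i,w_{i'})$ by
$$\bigl(\min\{w_i,\ w_{i'}+1\},\ \max\{w_{i'},\ w_i-1\}\bigr),$$
with the minimum and maximum taken pointwise.

Since $w_i(j)\equiv i+j\pmod2$ for all $i$ and $j$, the new functions have increments $\pm1$. They are again an $i$-walk and an $i'$-walk, because
$$w_{i'}+1\ge L(i',\cdot)+1\ge L(i,\cdot),\qquad w_i-1\le U(i,\cdot)-1\le U(i',\cdot).$$
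Wherever something changes, a pair of values $(a,b)$ with $a\ge b+3$ becomes $(b+1,a-1)$. Thus $\sum_iw_i(j)$ is preserved for every $j$, while $\sum_{i,j}w_i(j)^2$ decreases.

When no such replacement is possible, parity gives $|w_i(j)-w_{i-1}(j)|=1$ everywhere. Then $h(i,j):=w_i(j)$ is a height function between $L$ and $U$, so it fits. Finally, the number of walks with reversal $j$ is determined by $\sum_iw_i(j)-\sum_iw_i(j-1)$, which has not changed. ∎

### 3.2 The characterization

**Theorem 3.3.** *Suppose that a bordered matrix exists, and let $S$ be a set of balanced lines. The following are equivalent.*

**(A)** *$S$ is realizable.*

**(B1)** *For each class $K\in\{R^+,R^-,C^+,C^-\}$, every $Y\subseteq S\cap K$ meets at least $|Y|$ members of $\mathcal I(K)$.*

**(B2)** *The system (1.1) has a real solution $x$ with $\lambda_\ell(x)\ge1$ for all $\ell\in S$.*

*Proof.* Clearly (A) implies (B2).

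Assume (B2). By symmetry, it suffices to verify (B1) for $Y\subseteq S\cap C^\varepsilon$. Since $x$ is a convex combination of bordered matrices, one of them, say $A$, satisfies $\sum_{\ell\in Y}\lambda_\ell(A)\ge|Y|$. By Proposition 2.1, this sum counts the pairs $(i,r)$ for which the $r$-th reversal of $h_A(i,\cdot)$ belongs to $Y$. For each such pair, $I_{i,r}$ meets $Y$ by Claim 3.1. This proves (B1).

Assume (B1). By Hall's theorem, $S\cap C^\varepsilon$ can be partitioned into sets $Y_0,\dots,Y_m$, where $Y_i$ is a partial transversal of $(I_{i,r}:r\in[k_i])$. By Claim 3.1, there is an $i$-walk whose reversals include $Y_i$. Lemma 3.2 turns these walks into a fitting height function in which every column of $S\cap C^\varepsilon$ has a step $-\varepsilon$. Hence $S\cap C^\varepsilon$ is realizable. The same argument applies to the rows, and Theorem 2.4 gives (A). ∎

In particular, the realizable sets of balanced lines are the independent sets of a direct sum of four transversal matroids. Taking all balanced lines for $S$, we obtain Theorem 1.2 in its precise form.

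**Corollary 3.4.** *A BSM exists if and only if a bordered matrix exists and, for each class $K$, every $Y\subseteq K$ meets at least $|Y|$ members of $\mathcal I(K)$. This holds if and only if (1.1)–(1.2) has a real solution. A BSM, or a certificate that none exists, can be found in polynomial time.*

*Proof.* A real solution of (1.1) guarantees a bordered matrix, so the equivalences follow from Theorem 3.3.

A bordered matrix, or an obstruction to it, can be found by the circulation algorithm of [3]. Formula (2.1) then yields the intervals. Four bipartite matching computations give either a violating set $Y$ or the walks used in the proof of Theorem 3.3. The procedure of Lemma 3.2 takes at most $(m+1)(n+1)(m+n)^2$ replacements. Finally, the four resulting matrices are combined by three applications of Lemma 2.3, each of which uses the procedure of Lemma 2.2 twice. ∎

The following special case shows how the answer differs from that for bordered matrices. All lines in it are balanced, so the zero matrix is bordered and the criterion of [5] imposes no restriction.

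**Corollary 3.5.** *Let $m=m_1+m_2$ and $n=n_1+n_2$ with positive summands, and let $d:=\min\{m_1,m_2,n_1,n_2\}$. Prescribe $(+,-)$ for the first $m_1$ rows and the first $n_1$ columns, and $(-,+)$ for all other lines. A BSM exists if and only if*
$$\max\{n_1,n_2\}\le d(m-d)\qquad\text{and}\qquad\max\{m_1,m_2\}\le d(n-d).$$

*Proof.* A matrix $A$ is bordered exactly when $c_A$ has the following properties. It vanishes on $\partial V$. As $i$ grows, it increases by $0$ or $1$ in each of the first $m_1$ moves and decreases by $0$ or $1$ in each later move. It behaves analogously in $j$. Hence
$$0\le c_A(i,j)\le\min\{i,m-i,j,n-j,d\}.$$
Both bounding functions have these properties, so they correspond to $U$ and $L$, respectively.

Take $\varepsilon=+1$, fix $i$, and put $k:=\min\{i,m-i,d\}$. The reversals of $U(i,\cdot)$ form $[n_1+1,n]$, and those of $L(i,\cdot)$ form $[k]\cup[n_1+1,n-k]$. Thus the members of $\mathcal I(C^+)$ meeting $C^+=[n_1]$ are the intervals $[r,n_1+r]$ for $r\in[d]$, each with multiplicity $m+1-2r$.

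A subset of $C^+$ with largest element $j$ therefore meets $j'(m-j')$ members, where $j':=\min\{j,d\}$. For $j\le d$, this is at least $j$. So the condition for $C^+$ is $n_1\le d(m-d)$. The other three classes are symmetric. ∎

**Remark 3.1.** Theorem 3.3 allows an arbitrary choice of balanced lines that may vanish. We do not resolve the mixed problem in which some lines must be non-zero while the others, including unbalanced ones, may vanish. •

## 4 Lower bounds

We begin with the upper bound that the constructions of this section will match. It is the usual transfer-matrix method.

**Proposition 4.1.** *For any $m\times n$ prescription, feasibility and linear optimization for BSMs with entry bounds can be solved in time $3^n$ times a polynomial in the input size. The convex hull of these matrices has extension complexity $O(mn3^n)$. The same holds for weak BSMs.*

*Proof.* Fill the matrix row by row, one entry at a time. For each column and for the current row, record the last non-zero entry so far, or $0$ if there is none. This record determines which values may be written next, and whether a completed line is acceptable.

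The desired matrices thus correspond to the source–sink paths of an acyclic digraph with $O(mn3^n)$ arcs. Each matrix is a linear function of the incidence vector of its path. Optimization is a shortest path problem, and the convex hull is a linear image of the unit flow polytope. ∎

### 4.1 Entry bounds and costs

*Proof of Theorem 1.1 (A).* All three problems are in NP. We reduce from 3-SAT, where no clause repeats a literal. After adding the clause $v\vee\bar v$ for each variable $v$, every literal $y$ occurs in $d_y\ge1$ clauses.

Each literal $y$ receives a **block** of consecutive columns $(y,0),\dots,(y,d_y)$. For $r\in[d_y]$, the **domino** $E(y,r)$ is the row vector with $-1$ in column $(y,r-1)$, with $+1$ in column $(y,r)$, and with zeros elsewhere. The matrix $X$ has the following rows, from top to bottom.

1. For each literal $y$, a *start row* whose only non-zero entry is a $+1$ in column $(y,0)$.
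2. For each clause, a *clause row*. It is the sum of the dominoes $E(y,r)$ for which this clause is the $r$-th clause containing $y$.
3. For each variable $v$, a *variable row* equal to $E(v,1)+E(\bar v,1)$.
4. For each literal $y$, $d_y$ *closing rows*, equal to $+1$ on the block of $y$ and to $0$ elsewhere.

Clause rows and variable rows are called *middle rows*. We prescribe $(-,+)$ for the middle rows and $(+,+)$ for every other line. A BSM is **regular** if its start rows are those of $X$, and each of its middle rows is a sum of some of the dominoes making up that row of $X$. We prove three statements.

**(i)** *If the formula is satisfiable, then $X$ has a regular BSM as a subordinate.*

Fix a satisfying assignment. Keep the start rows. In the clause rows, keep the dominoes of the true literals, and in the variable rows, keep the dominoes of the false literals. Every middle row now has type $(-,+)$.

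Above the closing rows, all vertical prefix sums are $0$ or $1$, and exactly one column of each block has sum $1$. Match the other $d_y$ columns of the block of $y$ with its $d_y$ closing rows, and keep only the corresponding entries of these rows. The result is a regular BSM.

**(ii)** *Every BSM that vanishes wherever $X$ does is regular.*

A start row has only one available position, which must contain $+1$. Consider the submatrix formed by the first few blocks. Summing by columns, its total is $\sum(d_y+1)$ over the literals $y$ of these blocks. The start and closing rows of these literals contribute exactly this amount, and the other start and closing rows contribute nothing. Hence the middle rows contribute $0$ in total.

Each prefix sum of a middle row is $0$ or $-1$. So all these prefix sums vanish at the end of every block. Within a block, a middle row has at most the two positions of one domino available. They must contain $(0,0)$ or $(-1,+1)$.

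**(iii)** *If there is a regular BSM, then the formula is satisfiable.*

Call $y$ *chosen* if the row of the first clause containing $y$ uses $E(y,1)$. Suppose that a clause row uses $E(y,r)$ with $r\ge2$. Its $-1$ must have a $+1$ above it, and this can only come from $E(y,r-1)$ in the previous clause containing $y$. By induction, $y$ is chosen. As the clause rows are non-zero, every clause contains a chosen literal.

The row of a variable $v$ is also non-zero, so it uses $E(y,1)$ for some $y\in\{v,\bar v\}$. Above the closing rows, column $(y,0)$ has only one $+1$, and hence at most one $-1$. Therefore $y$ is not chosen. No two chosen literals are complementary, and making them true satisfies the formula.

Statements (i)–(iii) prove hardness for subordinates and for prescribed zeros. For costs, add up the following affine functions of $x$:

- for each start row $\ell$, the functions $\sigma_{\ell,k}(x)$ for the positions $k$ before the $+1$ of $X$, and $1-\sigma_{\ell,k}(x)$ for the other positions;
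- for each middle row $\ell$, the functions $\sigma_{\ell,k}(x)$ for the positions $k$ at which $X$ is not $-1$.

Each summand is non-negative on BSMs, and the sum vanishes on exactly the regular ones. By (i) and (iii), there is a BSM of cost at most $0$ if and only if the formula is satisfiable. The constant term can be moved into the cost bound.

Finally, $m+n$ is linear in the number of variables and clauses, which gives the bound under the Exponential Time Hypothesis. ∎

### 4.2 The polytope of boundary-specified matrices

*Proof of Theorem 1.1 (B).* The upper bound is Proposition 4.1. For the lower bound, let $n\ge10$, and let $q$ be the largest even integer with $4q+2\le n$. We find a face of the convex hull $P$ of the BSMs that projects onto the perfect matching polytope of $K_q$.

In the checkerboard prescription, row $i$ and column $i$ have type $(+,-)$ for odd $i$, and type $(-,+)$ for even $i$. By a **rectangle** we mean a set of positions $Q=[i,i']\times\{j,j+1\}$ with $i<i'$ and $i\equiv j\not\equiv i'\pmod2$. Let $M_Q$ have the entry $(-1)^{i+1}$ at $(i,j)$ and $(i',j+1)$, the opposite entry at the other two corners, and zeros elsewhere.

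All line sums of $M_Q$ vanish, and all its signed prefix sums are $0$ or $1$. A prefix sum can be non-zero only if both its last position and the next one lie in $Q$. Consequently, any sum of matrices $M_Q$ over pairwise disjoint rectangles is bordered.

For $a\in[q]$, let $\rho_a$ be row $4a-3$, let $\zeta_a$ be row $4a$, and let $\gamma_a$ be column $2a-1$. These lines are the vertices of a graph $G$. Its edges, and a rectangle for each edge, are as follows.

| Edge | Range | Rectangle |
|---|---|---|
| $\rho_a\gamma_b$ | $1\le a<b\le q$ | $[4a-3,4a-2]\times\{2b-1,2b\}$ |
| $\zeta_a\gamma_a$ | $a\in[q]$ | $[4a-1,4a]\times\{2a-1,2a\}$ |
| $\rho_a\zeta_a$ | $a\in[q]$ | $[4a-3,4a]\times\{2q+1,2q+2\}$ |

We also use the *compulsory* rectangles
$$[4a-2,4a-1]\times\{2q+4,2q+5\}\qquad(a\in[q]),$$
$$[2a-1,2a]\times\{2b-1,2b\}\qquad(2q<a\le n/2,\ \ q<b\le n/2).$$
Since $q\ge2$, all listed rectangles lie in the array, and they are pairwise disjoint. The matrix of an edge has load $1$ on the two ends of that edge and load $0$ on the other vertices of $G$. The matrix of a compulsory rectangle has load $0$ on every vertex of $G$.

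Let $F$ be the face of $P$ obtained by making the following inequalities of (1.1)–(1.2) tight:

- $\sigma_{\ell,k}(x)=0$ whenever $\sigma_{\ell,k}(M_Q)=0$ for all listed rectangles $Q$;
- $\sigma_{\ell,k}(x)=1$ whenever $\sigma_{\ell,k}(M_Q)=1$ for a compulsory rectangle $Q$;
- $\lambda_\ell(x)=1$ for every vertex $\ell$ of $G$.

Let $A$ be a BSM in $F$. By the first group of equations, a horizontal prefix sum of $A$ can be non-zero only if it ends at a left corner of a listed rectangle. Hence $A$ is supported on the corners. By disjointness, the prefix sums of $A$ also vanish just before a line enters a listed rectangle $Q$, and at its last position in $Q$.

So the restriction of $A$ to $Q$ has zero line sums, and it is a multiple of $M_Q$. The factor is a signed prefix sum of $A$, and is thus $0$ or $1$. By the second group of equations, all compulsory rectangles are present. By the third, the edges whose rectangles are present form a perfect matching of $G$.

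Conversely, take any perfect matching of $G$, and add the matrices of its edges and of all compulsory rectangles. The sum is bordered and satisfies the equations of $F$. We check that it has no zero line. The vertices of $G$ have load $1$. For $b\le q$, column $2b$ is the negative of column $\gamma_b$. Every remaining line contains a corner of a compulsory rectangle. Hence the sum is a BSM in $F$.

In a perfect matching of $G$, the vertex $\zeta_a$ is matched to one of $\rho_a$ and $\gamma_a$, and the other is covered by an edge of the first kind. The pairs $\{a,b\}$ for which $\rho_a\gamma_b$ is used therefore form a perfect matching of $K_q$, and every perfect matching of $K_q$ arises in this way. Thus
$$x\mapsto\bigl(x(4a-3,2b-1)\bigr)_{1\le a<b\le q}$$
maps $F$ onto the perfect matching polytope of $K_q$. As $q=n/4-O(1)$, Proposition 1.3 (A) completes the proof. ∎

### 4.3 Alternating sign matrices with zero lines

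When all types are $(+,+)$, the non-zero weak BSMs are the ASMs with zero rows and columns inserted. The weak BSMs without negative entries are the partial permutation matrices, whose convex hull is the bipartite matching polytope. Thus the lower bounds here are caused by the negative entries.

*Proof of Theorem 1.1 (C).* The entry-bounded problem is in NP. We reduce from three-dimensional matching. We are given disjoint $q$-element sets $W_1,W_2,W_3$ and a set of triples in $W_1\times W_2\times W_3$, and we ask whether $q$ of the triples cover all elements.

Arrange the columns in the groups $Z_0,W_1,Z_1,W_2,Z_2,W_3,Z_3$, in this order, where each $Z_r$ has $q$ columns. There is one row for each triple. Its entries are bounded to $\{-1,0\}$ in the three columns of the triple, to $\{0,1\}$ in the groups $Z_r$, and to $0$ elsewhere. For each element $w$, add one row above the triple rows and one below them, both fixed to the unit vector of column $w$. Add lines fixed to zero to make the array square.

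In a weak BSM within these bounds, every element column contains exactly one $-1$, and every column of a group $Z_r$ has sum at most $1$. The triple rows therefore have total sum at most $4q-3q=q$. Each non-zero row has sum $1$. So at most $q$ triple rows are non-zero, and their triples cover all $3q$ elements. Conversely, given $q$ covering triples, put $-1$ in the element positions of their rows, and give the $r$-th of these rows a $+1$ in the $r$-th column of each of $Z_0,\dots,Z_3$. This yields a weak BSM within the bounds.

We turn to extension complexity, where the upper bound is again Proposition 4.1. Let $n\ge7$ and $q:=\lfloor(n+3)/5\rfloor$. Let $B$ be the diamond ASM of order $4q-3$, with rows and columns indexed by $[-(2q-2),2q-2]$:
$$B(i,j):=\begin{cases}(-1)^{i+j}&\text{if }|i|+|j|\le2q-2,\\0&\text{otherwise.}\end{cases}$$
For the $q$-element set $J:=\{-(q-1),-(q-3),\dots,q-1\}$, the matrix $B$ equals $+1$ on $J\times J$.

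Replace each row index and each column index in $J$ by two consecutive copies, labelled $0$ and $1$. Then append $n-(5q-3)$ rows and as many columns. For $\xi,\eta\in\{0,1\}^J$, let $B_{\xi,\eta}$ be the $n\times n$ weak BSM obtained by writing $B$ into this array, using copy $\xi_i$ of row $i$ and copy $\eta_j$ of column $j$, with zeros elsewhere.

We claim that the matrices $B_{\xi,\eta}$ span a face of the convex hull of the weak BSMs. In a weak BSM, the sum $\tau_\ell$ of a line is $0$ or $1$, and all its prefix sums lie between $0$ and $\tau_\ell$. So the following equations define a face:

- $\tau_\ell=0$ for the appended lines, and $\tau_\ell=1$ for the undoubled lines of $B$;
- in each line $\ell$ coming from $B$, every prefix that avoids the appended positions and does not separate two copies has sum $0$ or $\tau_\ell$, according as the corresponding prefix of $B$ has sum $0$ or $1$.

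Every $B_{\xi,\eta}$ satisfies these equations. Let $A$ be any weak BSM that satisfies them, and let $i\in J$. Choose $j$ between two consecutive elements of $J$, so that $j\notin J$ and $B(i,j)=-1$. Consider the two entries of $A$ in column $j$ and in the copies $\ell,\ell'$ of row $i$. Their sum is $-1$ by the equations of the column, and $-(\tau_\ell+\tau_{\ell'})$ by those of the rows. Hence exactly one copy of row $i$ is non-zero. The same holds for the doubled columns. Deleting the zero lines of $A$ leaves a matrix with the prefix sums of $B$, which proves the claim.

For $i,j\in J$, the entry of $B_{\xi,\eta}$ in copy $\alpha$ of row $i$ and copy $\beta$ of column $j$ is $1$ if $(\xi_i,\eta_j)=(\alpha,\beta)$, and $0$ otherwise. Requiring these entries to vanish for $i=j$ and $\alpha\ne\beta$ gives a smaller face, spanned by the matrices $B_{\xi,\xi}$. The entries with $\alpha=\beta=1$ map this face onto the correlation polytope. By Proposition 1.3 (B), the extension complexity is at least $1.5^{\lfloor(n+3)/5\rfloor}$. ∎
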